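# Online Resource Allocation in Markov Chains: The Optimal Dependence on the Hitting Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jia et al. (WWW 2023) introduced online resource allocation with requests generated by a finite irreducible Markov chain. They showed that the competitive ratio tends to 1 when budgets are large and the horizon $T$ is much longer than the hitting time $H$. We determine the rate of this convergence.

(i) For $k$ identical units, with $k$ and $T/H$ large, the optimal ratio is $1-\Theta(\sqrt{1/k+H/T})$. This order is attainable without knowing the chain or seeing its states.

(ii) For $m$ resources and a known, observed chain, we obtain the ratio $1-5\sqrt{H/T}-3\sqrt{\ln(2m)/B}$, where a request uses at most a $1/B$ fraction of any budget.

(iii) In the setting of (ii), for any fixed number of states and sufficiently large budgets, we obtain $1-(\kappa+o(1))\sqrt{H/T}$ as $T/H\to\infty$, for an explicit $\kappa=0.2672\ldots$. If a request may be served in several ways, no smaller constant works for all numbers of states. If requests can only be accepted or rejected, no constant below $0.258$ does.

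## 1 INTRODUCTION

An advertising platform or an airline must commit scarce resources before it knows the rest of its demand. When requests are i.i.d. and budgets are large, this costs little, because aggregate demand is predictable. If the market moves between persistent regimes, a second source of uncertainty appears: the time spent in each regime is random, however large the budgets are.

Jia et al. [Jia et al. 2023] model such a market by a Markov chain in which every state has its own request distribution. Their multi-unit theorem (Theorem 6) gives a $1-O(\varepsilon)$ approximation to the offline optimum with $k$ units, provided that

$$k=\Omega\Big(\frac{\log(1/\varepsilon)}{\varepsilon^2}\Big),\qquad \frac TH=\Omega\Big(\frac{\log(1/\varepsilon)}{\varepsilon^2}\big(1+\log(H\max_s w_s)\big)\Big).$$

Here $w$ is the stationary distribution. They remark that the argument extends to several resources, and they ask what can be done when the chain is unknown.

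Their algorithm follows one fixed solution of the ex-ante relaxation, and it is measured against that relaxation. This leaves open how much a general online algorithm must lose against the offline optimum itself. We study that question.

### 1.1 Our Results

Throughout, the chain is finite and irreducible, and $N=T/H$.

In Section 3 we consider $k$ identical units. A single threshold, computed from the stationary value distribution, has competitive ratio at least
$$1-\tfrac12\sqrt{1/k+2/N}-3/N .$$
This removes all the logarithmic factors above. For large $k$ and $N$, a two-state example shows that every online algorithm has a loss of this order. We also attain the same order with an algorithm that knows only $k$ and $T$, does not see the states, and only compares values.

In Section 4 we allow $m$ resources and requests with several service options. For a known, observed chain we obtain the ratio $1-5/\sqrt N-3\sqrt{\ln(2m)/B}$. The loss due to the chain depends on neither the number of states nor the number of resources.

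Section 5 contains our main result, the leading constant of that loss. Let $\beta=0.94753\ldots$ be the root in $(0,1)$ of $\beta+\ln(1-\beta)=-2$, and put
$$\kappa=\frac{\beta}{2\sqrt\pi}=0.26729\ldots$$
For a known, observed chain with a fixed number of states, we achieve, as $N\to\infty$,
$$1-\frac{\kappa+o(1)}{\sqrt N}-O\Big(\sqrt{\ln(2mB)/B}\Big).$$
The algorithm plans for a sequence of random demand forecasts. The forecasts follow the observed demand as closely as they can without becoming more variable than the demand the prophet faces.

With service options, $\kappa$ is the smallest constant valid for all numbers of states, even with arbitrarily large budgets. In the accept/reject model of Jia et al. we place that constant between $0.258$ and $\kappa$, but do not determine it exactly. Both lower bounds use many resources.

### 1.2 Related Work

For i.i.d. and random-order requests, a loss of order $\sqrt{\log m/B}$ is attainable and necessary; see [Agrawal et al. 2014; Kesselheim et al. 2018; Devanur et al. 2019]. The model with service options is that of the last two papers. For independent values and $k$ units, see [Alaei 2014; Jiang et al. 2021]. Our algorithm for unknown chains uses the doubling scheme of [Kleinberg 2005]. Our two-state example adapts the rare intermediate value of [Arlotto and Gurvich 2019].

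For Markovian arrivals with finitely many types, regret bounded in $T$ is known for a known chain [Vera and Banerjee 2021; Li et al. 2024] and for an unknown, hidden chain [Li and Zhang 2026]. These bounds depend on the instance, for example on its smallest type probability. Our guarantees are uniform over request distributions, and our hard instances vary with $T$. Constant-factor approximations under Markovian correlation appear in [Jiang 2023]. To our knowledge, [Jia et al. 2023] is the best earlier distribution-free guarantee in terms of the hitting time.

We use the classical martingale obtained from the Poisson equation. See [Glynn and Ormoneit 2002], and see [Aldous and Fill 2002; Moulos 2020] for its relation to hitting times. Per-state quotas come from [Jia et al. 2023], and re-solving a relaxation is standard in revenue management [Jasin and Kumar 2012]. Our main counter-example leads to the problem of steering a Brownian motion with a constrained drift. A related control problem arises in online discrepancy; see [Jo and Lee 2026].

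## 2 PRELIMINARIES

### 2.1 Markov Chains

The market follows an irreducible chain $s_1,s_2,\ldots$ on $n$ states, with transition matrix $P$ and stationary distribution $w$. Let $h(x,y)$ be the expected number of transitions needed to reach $y$ from $x$, with $h(y,y)=0$. As in [Jia et al. 2023], the hitting time counts the initial step, so $H=1+\max_{x,y}h(x,y)$. First-step analysis and the return-time formula give
$$h(x,s)=1+\sum_yP(x,y)h(y,s)-\mathbb 1[x=s]/w_s. \tag{1}$$
In particular $w_sH\ge1$, and so $Tw_s\ge N$.

Our counter-examples use the *resampling chain* with integer parameter $\Lambda$. At each step it redraws its state uniformly with probability $1/\Lambda$, and otherwise stays put. For $n\ge2$ it has $H=n\Lambda+1$.

### 2.2 Online Resource Allocation

There are $m$ resources, scaled so that each has capacity $B\ge 1$. Given the path of the chain, the types $\theta_t\sim F_{s_t}$ for $t\le T$ are independent. A type is a *menu* of options $(v,c)$, with value $v\ge0$ and cost $c\in[0,1]^m$. Every menu contains the rejection $(0,0)$. In each instance the menu size is bounded and the values have finite means. The *accept/reject* model has menus of size two. The *multi-unit* model further has $m=1$, $B=k$ and unit costs.

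An online algorithm picks an option at each step and must respect the capacities. Unless stated otherwise, it knows the instance and sees $s_t$ and $\theta_t$. The benchmark $\mathtt{prophet}$ is the expected offline optimum from the best starting state. An algorithm is $\rho$-competitive if it earns at least $\rho\cdot\mathtt{prophet}$ in expectation from every starting state. Our counter-examples hold even if the algorithm chooses its start.

A *rule* is a randomized choice of an option as a function of the type. Let $\mathcal R_s$ be the set of mean value-cost pairs $(\bar v,\bar c)$ of rules under $F_s$. It is convex and contains $0$. It is also compact, because the set of rules is weak-* compact. For $y\in\mathbb R^n_{\ge0}$ define
$$V(y)=\max\Big\{\sum_sTw_sy_s\bar v_s\ :\ \sum_sTw_sy_s\bar c_s\le B\mathbf 1,\quad (\bar v_s,\bar c_s)\in\mathcal R_s\Big\}.$$
Mixing solutions shows that $V$ is concave. Scaling them shows that
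$$V(y')\ge\lambda V(y)\qquad\text{if } \lambda\in[0,1]\text{ and }y'\ge\lambda y. \tag{2}$$

Write the number of visits to $s$ as $Tw_sL_s$. Given the path, the conditional law of the offline choice at time $t$ given $\theta_t$ is a rule. Averaging these rules over the visits to each state gives a feasible solution of $V(L)$. Hence
$$\mathtt{prophet}\le\max_{s_1}\mathbf E[V(L)]. \tag{3}$$

### 2.3 Counting Requests

Let $\mathcal F_t$ contain $s_1,\ldots,s_{t+1}$, together with the types and the algorithm's coins up to time $t$. The next lemma holds for every starting state, so it can also be applied conditionally on the past.

**Lemma 1.** *Let $Y_t\ge0$ be a fixed bounded function of $(s_t,\theta_t)$ with stationary mean $\mu$, and let $\eta=\sum_sw_s\mathrm{Var}(Y_t\mid s_t=s)$. There is a martingale $M$ with $M_0=0$ and the following properties.*

*(a) $|\sum_{i\le t}Y_i-\mu t-M_t|\le\mu H$. Hence $|\mathbf E\sum_{t\le\tau}Y_t-\mu\mathbf E\tau|\le\mu H$ for every bounded stopping time $\tau$.*

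*(b) $\mathbf EM_t^2\le(t+H)(\eta+2\mu^2H)$. Hence $\mathbf E(\sum_{i\le t}Y_i-\mu t)^2\le4\eta t+10\mu^2Ht$ for $t\ge H$.*

Note that $\eta\le\mu$ for an indicator, and $\eta=0$ for a function of the state alone.

Put $\sigma=\sqrt{2/N}$. Split the horizon into $J$ *stages*, where stage $j$ ends at $t_j=\lfloor jT/J\rfloor$. Define $\xi_j\in\mathbb R^n$ by
$$\#\{\text{visits to }s\text{ in stage }j\}=Tw_s(1/J+\sigma\xi_{j,s}).$$
Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

**Lemma 2.** *Fix $n$ and $J$, and take any sequence of $n$-state instances with $N\to\infty$. Then $\mathbf E\xi_{j,s}^2=O(1)$. Along a subsequence, the following holds for some covariance matrix $\Sigma$ with diagonal entries at most $1$. For each $0\le j<J$ and each value of $s_{t_j+1}$, the law of $(\xi_{j+1},\ldots,\xi_J)$ given $\mathcal F_{t_j}$ converges to that of independent $\mathcal N(0,\Sigma/J)$ vectors.*

*For resampling chains with $\Lambda\to\infty$, this holds along the whole sequence with $\Sigma=\Pi$.*

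*Proof Idea.* For a nonnegative function, hitting times give a solution of the Poisson equation that is bounded by $H$ times the *mean* of the function. The conditional variance of the resulting martingale is again a nonnegative function of the state. It therefore concentrates too, uniformly over chains. Full proofs of both lemmas are in Appendix A. □

## 3 MULTI-UNIT SETTING

In this section there are $k$ identical units, and $\nu=\sqrt{1/k+2/N}$. We begin with the loss that no algorithm can avoid.

**Counter-Example.** Take the two-state resampling chain with $\Lambda=kN$ and $T=NH$. A request is *high*, of value 2, with probability $2k/T$ in state 1 and never in state 2. In either state it is *low*, of value 1, with probability $\nu k/T$. All other requests have value 0.

**Claim 3.** *For all sufficiently large integers $k$ and $N$, every online algorithm has ratio at most $1-\Omega(\nu)$ on this instance.*

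*Proof.* Consider any sequence with $\min(k,N)\to\infty$, and use two stages. Given the path, the number $Z_j$ of high requests in stage $j$ is binomial with mean $k/2+k\sigma\xi_{j,1}$. Apply Lemma 2 and the normal approximation to the binomial. Conditionally on the past, $(Z_j-k/2)/(\nu k)$ is asymptotically centered normal with variance
$$\frac{\sigma^2/4+1/(2k)}{\nu^2}\in[1/4,1/2].$$
Since $\nu k\to\infty$, each stage has between $\nu k/4$ and $\nu k$ low requests with probability $1-o(1)$.

So with probability $\Omega(1)$, the first stage has that many low requests and satisfies $|Z_1-k/2|\le\nu k$. Given any such first stage, each of the following events has probability $\Omega(1)$.

- At least $k$ high requests arrive in total. The algorithm then trails the offline optimum by at least the number of low requests it accepted in the first stage.
- At most $k$ nonzero requests arrive in total. It then trails by at least the number of low requests it rejected in the first stage.

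These two numbers sum to at least $\nu k/4$. The expected gap is therefore $\Omega(\nu k)$, while $\mathtt{prophet}\le2k$. □

**Theorem 4.** *In the multi-unit model:*

*(i) A single threshold with random tie-breaking is $(1-\nu/2-3/N)$-competitive. It depends only on $k/T$ and $\bar F=\sum_sw_sF_s$.*

*(ii) There is a $(1-O(\nu))$-competitive algorithm that knows only $k$ and $T$, does not see the states, and only compares values.*

*Proof.* Add an independent uniform label $U_t\in[0,1]$ to each type. Define the quantile $q_t=\bar F((v_t,\infty))+U_t\bar F(\{v_t\})$, which is uniform in stationarity. With $u(z)=\bar F((z,\infty))$, the events $\{v_t>z\}$ and $\{q_t\le u(z)\}$ agree almost surely in every state.

Let $Z(u)$ count the requests with quantile at most $u$, and let $A(u)$ count the accepted ones among them. The online reward is $\int_0^\infty A(u(z))\,dz$ and the offline reward is $\int_0^\infty\min(Z(u(z)),k)\,dz$. By Lemma 1(a),
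$$\mathbf E\min(Z(u),k)\le(1+1/N)\min(uT,k).$$
An algorithm is thus $\rho/(1+1/N)$-competitive if
$$\mathbf EA(u)\ge\rho\min(uT,k)\qquad\text{for all }u\in[0,1]. \tag{4}$$
If $k\ge T$, accepting everything gives $\rho=1-1/N$, which suffices. Assume $k<T$.

Suppose that in a window of $\ell$ steps we accept quantiles at most $p$, until $b$ requests have been accepted. Let $\tau$ be the time of the $b$-th acceptance, or $\ell$ if there is none. Apply Lemma 1 to $\mathbb 1[q_t\le p]$. If $\tau<\ell$, then $b\le p\tau+M_\tau+pH$. So in all cases
$$\tau\ge\min(\ell,b/p)-H-M_\tau^+/p.$$
Moreover $\mathbf EM_\tau^+=\frac12\mathbf E|M_\tau|\le\frac12(\mathbf EM_\ell^2)^{1/2}$. Applying Lemma 1(a) to $\mathbb 1[q_t\le\min(u,p)]$ shows that the window contributes at least
$$\min(u,p)\Big(\min(\ell,b/p)-2H-\tfrac12\sqrt{(\ell+H)(1/p+2H)}\Big) \tag{5}$$
to $\mathbf EA(u)$.

For (i), take $\ell=T$, $b=k$ and $p=k/T$. Then (4) holds with $\rho=1-2/N-\frac\nu2\sqrt{1+1/N}$. Dividing by $1+1/N$ gives the stated bound.

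For (ii), let $\ell_j=\lfloor T2^{-j}\rfloor$ and $b_j=\lfloor k2^{-j}\rfloor$ for $1\le j\le\log_2k$. During steps $\ell_j+1,\ldots,2\ell_j$, accept up to $b_j$ requests that beat the $b_j$-th best of the first $\ell_j$ requests. Break ties by the labels, so that the comparisons agree almost surely with those of the quantiles. The windows are disjoint, and $\sum_jb_j\le k$.

Consider $j$ with $\nu_j:=2^{j/2}\nu\le1/2$. Then $\ell_j\ge H$ and $1/b_j+H/\ell_j=O(\nu_j^2)$. The two floors each lose a factor of at most $1-\nu_j^2$. Put $p_j=b_j/\ell_j$. Let $\hat p$ be the quantile of the learned threshold, and let $D=\min(1,|\hat p/p_j-1|)$.

Suppose $D>d$ for some $d\in(0,1)$. Then, for one choice of sign, the number of quantiles at most $(1\pm d)p_j$ among the first $\ell_j$ differs from $(1\pm d)b_j$ by at least $db_j$. Lemma 1(b) and Chebyshev's inequality give $\Pr[D>d]=O(\nu_j^2/d^2)$. Integrating gives $\mathbf ED=O(\nu_j)$.

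Conditionally on $\mathcal F_{\ell_j}$, window $j$ contributes at least
$$\min(u\ell_j,b_j)\,(1-2D-O(\nu_j)).$$
This follows from (5) if $D\le1/2$, and is trivial otherwise. Thus (4) holds with
$$\rho=\sum_{j\ge1:\ \nu_j\le1/2}2^{-j}\big(1-O(2^{j/2}\nu)\big)=1-O(\nu).\qquad\square$$

## 4 MULTI-RESOURCE SETTING

We now allow arbitrary menus and any number of resources. Limiting the rate at which each state is served separates the randomness of the chain from that of the types.

**Theorem 5.** *Every instance has an online algorithm with competitive ratio at least*
$$1-5\sqrt{H/T}-3\sqrt{\ln(2m)/B}.$$

*Proof.* We may assume $N\ge25$ and $B\ge9\ln(2m)$. By (3), concavity, Lemma 1(a) and (2), we have $\mathtt{prophet}\le(1+1/N)V(\mathbf 1)$. Fix rules with means $(\bar v_s,\bar c_s)$ that attain $V(\mathbf 1)$. The algorithm is as follows.

- *Admit* a visit to $s$ at time $t$ if the number of admitted visits to $s$, including this one, is at most $tw_s$. Apply the rule for $s$ to admitted visits, and reject the others.
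- Stop after the first step $\tau$ at which some load exceeds $B-1$. Put $\tau=T$ if there is no such step.

The algorithm is feasible because costs are at most 1.

Define admission on the whole horizon, ignoring the stop. If the last unadmitted visit to $s$ is at time $t$, then more than $tw_s-1$ earlier visits were admitted. The number of unadmitted visits is therefore at most $1+\max_t|\sum_{i\le t}\mathbb 1[s_i=s]-tw_s|$. By Lemma 1, Doob's inequality and $w_sH\ge1$, its expectation is at most $Tw_s(4/\sqrt N+2/N)$. Applying Lemma 1(a) to $\bar v_{s_t}$, the expected reward is at least
$$V(\mathbf 1)\big(\mathbf E\tau/T-4/\sqrt N-3/N\big). \tag{6}$$

The load on resource $i$ at time $t$ is a martingale $U_{i,t}$ plus a sum of conditional means. By the admission rule, that sum is at most $tB/T$. Hence
$$B(1-\tau/T)\le1+\max_iU_{i,\tau}^+.$$
For $\lambda\in(0,1]$ and a random $c\in[0,1]$, we have $\mathbf Ee^{\lambda(c-\mathbf Ec)}\le e^{\lambda^2\mathbf Ec}$. So $\mathbf Ee^{\lambda U_{i,\tau}}\le e^{\lambda^2B}$. With $\lambda=\sqrt{\ln(2m)/B}$, Jensen's inequality gives
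$$\mathbf E\max_iU_{i,\tau}^+\le\lambda^{-1}\ln\big(1+me^{\lambda^2B}\big)\le2\sqrt{B\ln(2m)}.$$
Substitute this in (6) and divide by $1+1/N$. The loss is at most $4/\sqrt N+4/N+1/B+2\sqrt{\ln(2m)/B}$, which is within the stated bound. □

## 5 THE OPTIMAL CONSTANT

The counter-example and the algorithm in this section are governed by the same curve. Define the increasing function $r:[0,1]\to[0,1/2)$ by
$$t=-r-\tfrac12\ln(1-2r),\qquad\text{so that}\qquad (r^2)'=1-2r,\quad r(0)=0. \tag{7}$$
Its endpoint $r_*=r(1)$ equals $\beta/2$, so $\kappa=r_*/\sqrt\pi$.

### 5.1 Counter-Example

**Theorem 6.** *For every $\varepsilon>0$ there is an $n$ such that the following holds for all sufficiently large integers $N$. There are instances with $n$ states, $n$ resources, $T/H=N$ and arbitrarily large $B$, on which every online algorithm has ratio at most $1-(\kappa-\varepsilon)/\sqrt N$.*

*In the accept/reject model, the same holds with $0.258$ in place of $\kappa-\varepsilon$.*

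*Proof.* We use $o(\cdot)$ for $N\to\infty$ with $n$ fixed, and $o_n(\cdot)$ for the subsequent limit $n\to\infty$.

**The instance.** Take the $n$-state resampling chain with any $\Lambda\ge N$, and let $T=NH$. We will choose numbers $\lambda,\omega>0$ and a distribution $Q$ over menus, all depending only on $n$. Put $\delta=\lambda\sigma/n$.

- With probability $1-\delta$, the request in state $s$ is *regular*. It offers value 1 for one unit of resource $s$.
- With probability $\delta$, it is *flexible*. Its menu is drawn from $Q$, and an option with cost $c$ has value $\|c\|_1/2$.

Each resource has capacity $B=\frac Tn(1-\delta+\sigma\omega)$, which grows without bound with $\Lambda$. Define a compact convex set and its support function by
$$K=\{\omega\mathbf 1-\lambda\bar c:\ \bar c\text{ is the mean cost of a rule under }Q\},\qquad \Phi(p)=\max_{x\in K}p\cdot x.$$
In both of our choices, the radius of $K$ is polynomial in $n$.

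**Reduction to tracking.** Let $W=(L-\mathbf 1)/\sigma$, whose coordinates sum to zero. We have $\sqrt T=o(T\sigma)$, because $T\sigma^2=2H\to\infty$. So the regular demand for resource $s$ is $\frac Tn(1-\delta+\sigma W_s)$, up to an error of expected size $o(T\sigma)$.

For any allocation, write the consumption of the flexible requests as $\frac{T\sigma}n(\omega\mathbf 1-X)$. This leaves $\frac Tn(1-\delta+\sigma X_s)$ units of resource $s$ for regular requests. Since $\min(W_s,X_s)-X_s/2=(W_s-|W_s-X_s|)/2$, the expected reward is at most
$$T\Big(1-\delta+\frac{\sigma\omega}2-\frac\sigma{2n}\mathbf E\|W-X\|_1+o(\sigma)\Big). \tag{8}$$
Equality holds if the remaining capacity serves as many regular requests as possible.

The prophet can look at the path, choose a point of $K$ nearest to $W$ in $\ell_1$, and apply the corresponding rule to all flexible requests. Then $X$ is within expected distance $o(1)$ of that point. The flexible requests alone exceed a capacity with probability $O(1/T)$, which is negligible. By Lemma 2, the prophet therefore attains (8) with
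$$\mathbf E\|W-X\|_1\to\mathbf E\,\mathrm{dist}_1(\Pi g,K),\qquad g\sim\mathcal N(0,I). \tag{9}$$

**A bound for online algorithms.** Given the path, an online algorithm applies some rule to the flexible request at time $t$, and this rule depends only on $s_1,\ldots,s_t$. Thus $\mathbf E[X\mid\text{path}]=\frac1T\sum_tx_t$, where $x_t\in K$ is a function of $s_1,\ldots,s_t$.

Fix $J$ and a Lipschitz function $p=p(\xi_1,\ldots,\xi_J)$ with values in $[-1,1]^n$. Then
$$\mathbf E\|W-X\|_1\ge\mathbf E[p\cdot(W-X)]\ge\mathbf E[p\cdot W]-\sum_{j=1}^J\frac{t_j-t_{j-1}}T\,\mathbf E\,\Phi\big(\mathbf E[p\mid\mathcal F_{t_j}]\big).$$
Let $\Gamma$ be a standard Brownian motion in $\mathbb R^n$, and put $\gamma_j=\Pi(\Gamma_{j/J}-\Gamma_{(j-1)/J})$. By Lemma 2, the right side converges to
$$\mathbf E[p(\gamma)\cdot\Pi\Gamma_1]-\frac1J\sum_j\mathbf E\,\Phi\big(\mathbf E[p(\gamma)\mid\gamma_1,\ldots,\gamma_j]\big).$$
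By approximation in Gaussian $L^2$, this is a lower bound on $\liminf\mathbf E\|W-X\|_1$ for every measurable $p$ with values in $[-1,1]^n$.

Now let $p\in[-1,1]^n$ be any measurable function of $\Gamma_{[0,1]}$, and put $p_t=\mathbf E[p\mid\Gamma_{[0,t]}]$. Apply the bound to $\mathbf E[p\mid\gamma_1,\ldots,\gamma_J]$. By Jensen's inequality, its $j$-th summand is at most $\mathbf E\Phi(p_{j/J})$. The function $t\mapsto\mathbf E\Phi(p_t)$ is bounded and nondecreasing, so letting $J\to\infty$ gives
$$\liminf_{N\to\infty}\mathbf E\|W-X\|_1\ge\mathbf E[p\cdot\Pi\Gamma_1]-\int_0^1\mathbf E\Phi(p_t)\,dt. \tag{10}$$

**The test vector.** Define
$$f(t)=\frac{1-2r_*}{r_*\,(1-2r(t))},\qquad a_t=\int_0^tf^2 .$$
Substituting $dt=2r\,dr/(1-2r)$ gives
$$a_t=r(t)^2f(t)^2,\qquad a_1=1,\qquad \int_0^1\big(f(t)-\sqrt{a_t}\big)\,dt=r_*. \tag{11}$$
The antiderivatives used here are $r^2/(1-2r)^2$ and $r^2/(1-2r)$.

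Let $q\in\{\pm1\}^n$ be the coordinatewise sign of $\int_0^1f\,d\Gamma$, and let $q_t=\mathbf E[q\mid\Gamma_{[0,t]}]$. Then $\mathbf E[q\cdot\Pi\Gamma_1]=(n-1)\sqrt{2/\pi}\int_0^1f$.

For $t>0$, the vector $g=a_t^{-1/2}\int_0^tf\,d\Gamma$ is standard normal. The coordinates of $q_t$ are $\chi_t(g_s)$, for a nondecreasing function $\chi_t$ with $|\chi_t|\le1$. Standard normals $G,G'$ with correlation $\varrho$ satisfy $\mathbf E[G\,\mathrm{sgn}\,G']=\varrho\sqrt{2/\pi}$ and $\mathbf E[\mathrm{sgn}\,G\ \mathrm{sgn}\,G']=\frac2\pi\arcsin\varrho$. Therefore
$$\mathbf E[g_s\chi_t(g_s)]=\sqrt{2a_t/\pi},\qquad \mathbf E[\chi_t(g_s)^2]=\tfrac2\pi\arcsin a_t. \tag{12}$$

In (10), take $p=\Pi q/(1+n^{-1/4})$ if $|\mathbf 1\cdot q|\le n^{3/4}$, and $p=0$ otherwise. Then $\|p\|_\infty\le1$. The second case has probability at most $2e^{-\sqrt n/2}$. Since $K$ has polynomial radius, ignoring this case changes (10) by $o_n(1)$. We obtain
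$$\liminf_{N\to\infty}\frac{\mathbf E\|W-X\|_1}n\ge\frac1{1+n^{-1/4}}\int_0^1\Big(\sqrt{\tfrac2\pi}\,f(t)-\frac{\mathbf E\Phi(\Pi q_t)}n\Big)dt-o_n(1). \tag{13}$$

**General menus.** Let $b_1\ge\cdots\ge b_n$ be the expected order statistics of $n$ standard normals. They satisfy $\sum_i b_i=0$ and $b_n=-b_1$. Set $\omega=b_1$ and $\lambda=2\omega$. The distribution $Q$ has a single menu. Its costs are $0$ and the vectors $(\omega\mathbf 1-b')/\lambda\in[0,1]^n$, for all permutations $b'$ of $b$. Thus $K$ is the convex hull of these permutations and $\omega\mathbf 1$.

For a standard normal vector $g$, let $b^g$ be the permutation of $b$ that is ordered like $g$. By Jensen's inequality, $\frac1n\mathbf E\|g-b^g\|_1$ is at most the expected Wasserstein-1 distance between the empirical laws of two independent normal samples of size $n$. This is $o_n(1)$. Hence the limit in (9) is $o_n(n)$.

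Since $\chi_t$ is nondecreasing, the rearrangement inequality gives $\Phi(\Pi q_t)=q_t\cdot b^g$. By (12), its expectation is $n\sqrt{2a_t/\pi}+o_n(n)$, uniformly in $t$. By (11), the right side of (13) is then $\sqrt{2/\pi}\,r_*-o_n(1)$.

Finally, $\mathtt{prophet}=(1+o(1))T$. So (8) shows that the relative loss is at least
$$\frac\sigma2\Big(\sqrt{\tfrac2\pi}\,r_*-o_n(1)-o(1)\Big)=\frac{\kappa-o_n(1)-o(1)}{\sqrt N}.$$

**Accept/reject requests.** Let a flexible request have cost $(\mathbf 1+\zeta)/2$, with $\zeta$ uniform in $\{\pm1\}^n$. Set $\omega=\sqrt{\pi n/2}$ and $\lambda=4\omega$. Then
$$\Phi(p)=\omega\,p\cdot\mathbf 1+2\omega\,\mathbf E\big(-p\cdot(\mathbf 1+\zeta)\big)^+=\omega\,\mathbf E|p\cdot(\mathbf 1+\zeta)|\ge\omega\,\mathbf E|p\cdot\zeta|,$$
with equality when $p\cdot\mathbf 1=0$.

We use the mean central limit theorem [Goldstein 2010]: a sum of independent centered variables $Z_i$ with total variance $v$ is within Wasserstein-1 distance $\sum_i\mathbf E|Z_i|^3/v$ of $\mathcal N(0,v)$. It gives
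$$\omega\,\mathbf E|p\cdot\zeta|=\sqrt n\,\|p\|_2+O(\sqrt n\,\|p\|_\infty).$$
Consequently,
$$\mathrm{dist}_1(x,K)=\max_{\|p\|_\infty\le1}\big(p\cdot x-\Phi(p)\big)\le\sqrt n\,(\|x\|_2-\sqrt n)^++O(\sqrt n),$$
and the limit in (9) is again $o_n(n)$. By (12), we also have $\mathbf E\Phi(\Pi q_t)\le n\sqrt{\frac2\pi\arcsin a_t}+O(\sqrt n)$. The previous argument now applies with $\kappa$ replaced by
$$\kappa'=\frac1{\sqrt\pi}\Big(r_*-\int_0^1\big(\sqrt{\arcsin a_t}-\sqrt{a_t}\big)\,dt\Big).$$

By (11), $dt=r^2\,da/a\le r_*^2\,da/a$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so $\arcsin a-a\le a^3/6+3a^5/40+0.33a^7$ on $[0,1]$. The last integral is therefore at most
$$r_*^2\int_0^1\frac{\arcsin a-a}{2a^{3/2}}\,da\le\frac{r_*^2}2\Big(\frac1{15}+\frac1{60}+\frac{0.33}{6.5}\Big)<0.0151.$$
As $r_*>0.4737$, we get $\kappa'>0.258$. □

### 5.2 Algorithm

**Theorem 7.** *For every $n$ and $\varepsilon>0$ there is an $N_0$ with the following property. Every instance with at most $n$ states and $T/H\ge N_0$ has an online algorithm with competitive ratio at least*
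$$1-(\kappa+\varepsilon)\sqrt{H/T}-O\Big(\sqrt{\ln(2mB)/B}\Big).$$
*The implied constant is absolute, and $N_0$ does not depend on $m$, $B$, the transition probabilities or the request distributions.*

*Proof.* Use $J\ge3$ stages. Define $r_1=J^{-1/2}$ and $r_j^2=(r_{j-1}-1/J)^2+1/J$, with $r_j>0$. Then
$$r_j^2-r_{j-1}^2=(1-2r_{j-1})/J+1/J^2 .$$
As $J\to\infty$, the piecewise linear interpolations of $j/J\mapsto r_j^2$ are uniformly Lipschitz. Every limit point solves $u'=1-2\sqrt u$ with $u(0)=0$. The right side is decreasing in $u$, so the solution is unique, and by (7) it is $r(t)^2$. We can therefore fix $J$ so that
$$\hat r:=\sqrt{r_{J-1}^2+1/J}<\sqrt\pi\,(\kappa+\varepsilon).$$

Put $\Delta_0=0$ and $x_1=x_J=0$, and define
$$x_j=\Delta_{j-1}/r_{j-1}\quad(1<j<J),\qquad \Delta_j=\Delta_{j-1}+\xi_j-x_j/J\quad(1\le j\le J).$$
The $j$-th *forecast* is $y_j=(\mathbf 1+\sigma x_j)^+$. It is known when stage $j$ begins, and $y_J=\mathbf 1$ is known from the start.

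*Batch* $j$ contains $\lfloor Tw_sy_{j,s}/J\rfloor$ *tickets* for each state $s$. Each of them carries the rule for $s$ from a fixed optimal solution of $V(y_j)$. The algorithm is as follows.

- Issue batch $J$, the *reserve*, at the start. Issue batch $j<J$ when stage $j$ begins.
- On a visit to $s$, spend the oldest non-reserve ticket for $s$. If there is none, spend a reserve ticket for $s$. If there is none of those either, reject.
- The rule on the ticket proposes an option. Discard the proposal independently with probability $\eta=(1+\sqrt{2B\ln(mB)})/B$. Otherwise, carry it out if it fits.

We may assume $\eta<1$, since otherwise the bound is trivial.

**Capacities.** Condition on the path. It determines which ticket is spent at each step, so the proposals are independent. Each batch has total mean cost at most $B/J$ on every resource. The undiscarded proposals thus have mean load at most $(1-\eta)B$.

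A proposal fails to fit only if the other undiscarded proposals put a load above $B-1$ on some resource. This event is independent of the proposal. By Bernstein's inequality, its probability is at most $m\exp(-(\eta B-1)^2/(2B))=1/B$.

Let $S$ be the total mean value of the spent tickets, which is a function of the path. The expected reward is at least $(1-\eta)(1-1/B)\,\mathbf ES$. It remains to prove that, for large $N$,
$$\mathbf ES\ge\big(1-(\kappa+\varepsilon)/\sqrt N\big)\,\mathtt{prophet}. \tag{14}$$

Suppose that (14) fails along a sequence of instances and starting states with $N\to\infty$. Pass to a subsequence with a constant number of states on which Lemma 2 holds. If $V(\mathbf 1)=0$ then $\mathtt{prophet}=0$, so we may normalize $V(\mathbf 1)=1$. From here on, implied constants may depend on $n$ and $J$.

**Unspent tickets.** Let $\mathcal G$ be the event that every coordinate of every $\sigma\xi_j$, $\sigma x_j$ and $\sigma\Delta_j$ has absolute value at most $1/(8J)$. These vectors are fixed linear combinations of the $\sigma\xi_j$. Chebyshev's inequality gives $\Pr[\mathcal G]=1-O(\sigma^2)$.

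Assume $\mathcal G$. Fix $s$ and put $\ell=Tw_s/J\ge N/J$. The number of visits to $s$ in stages $1,\ldots,j$, minus the number of its tickets in batches $1,\ldots,j$, lies in $Tw_s\sigma\Delta_{j,s}+[0,J]$. For large $N$, this difference has absolute value at most $\ell/4$.

The reserve is used only when all other issued tickets are gone. Hence at most $\ell/4$ reserve tickets are spent before the last stage, and every visit until then receives a ticket. At most $\ell/2$ non-reserve tickets remain when the last stage begins. That stage has at least $7\ell/8$ visits to $s$, so all of these tickets are spent.

Thus only reserve tickets are left at the end, and there are at most $Tw_s\sigma(-\Delta_{J,s})^+$ of them. Let $\alpha_s=Tw_s\bar v_s$, where $\bar v_s$ is the mean value of a reserve ticket for $s$. These weights are deterministic and sum to $V(\mathbf 1)=1$. Rounding the batch sizes costs $O(1/N)$. So on $\mathcal G$,
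$$S\ge\frac1J\sum_{j=1}^JV(y_j)-\sigma\sum_s\alpha_s(-\Delta_{J,s})^+-O(\sigma^2). \tag{15}$$

**Comparison with the prophet.** Let $G\sim\mathcal N(0,\Sigma)$. For $1<j<J$ we have
$$\Delta_j=\Big(1-\frac1{Jr_{j-1}}\Big)\Delta_{j-1}+\xi_j.$$
Lemma 2 and induction show that $\Delta_j$ converges in law to $r_jG$ for $1\le j<J$. Hence, in law,
$$x_j\to G\quad(1<j<J),\qquad \Delta_J\to\hat rG,\qquad (L-\mathbf 1)/\sigma=\sum_j\xi_j\to G.$$
These limits hold from every starting state. In particular, each random forecast has the same limiting fluctuations as the demand faced by the prophet.

For $x\ge-\mathbf 1/\sigma$, put $\psi_N(x)=(V(\mathbf 1+\sigma x)-1)/\sigma$. This function is concave, and (2) gives $|\psi_N(x)|\le\|x\|_\infty$. A locally bounded sequence of concave functions has a subsequence that converges uniformly on compact sets [Rockafellar 1970, Theorem 10.9]. Pass to such a subsequence, with concave limit $\psi$ on $\mathbb R^n$. The second-moment bounds in Lemma 2 allow us to pass expectations to the limit.

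By (3),
$$\mathtt{prophet}\le1+\sigma\,\mathbf E\psi(G)+o(\sigma).$$
For $1<j<J$, we likewise have $\mathbf E[\mathbb 1_{\mathcal G}V(y_j)]=1+\sigma\,\mathbf E\psi(G)+o(\sigma)$. For $j\in\{1,J\}$ the same expression is a lower bound, because $\psi(0)\ge\mathbf E\psi(G)$.

Since $\Sigma_{ss}\le1$, we have $\mathbf E(-\Delta_{J,s})^+\le\hat r/\sqrt{2\pi}+o(1)$ for every $s$. Taking expectations in (15), and using $S\ge0$ outside $\mathcal G$, gives
$$\mathbf ES\ge1+\sigma\,\mathbf E\psi(G)-\frac{\sigma\hat r}{\sqrt{2\pi}}-o(\sigma).$$
Therefore $\mathbf ES/\mathtt{prophet}\ge1-(\hat r/\sqrt\pi+o(1))/\sqrt N$. As $\hat r/\sqrt\pi<\kappa+\varepsilon$, this contradicts the failure of (14). □

**Remark 1.** *If every forecast is set to $\mathbf 1$, the algorithm follows one ex-ante solution with per-state quotas, as in [Jia et al. 2023]. The same analysis then gives the constant $1/\sqrt\pi\approx0.564$, which is more than twice $\kappa$.*

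## A PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Let $f(s)=\mathbf E[Y_t\mid s_t=s]$ and $g(x)=\sum_sw_sf(s)h(x,s)$. Then $0\le g\le\mu H$, and (1) gives $g=\mu+Pg-f$. Hence
$$D_t=Y_t-\mu+g(s_t)-g(s_{t+1})=\big(Y_t-f(s_t)\big)-\big(g(s_{t+1})-Pg(s_t)\big)$$
is a martingale difference. Put $M_t=\sum_{i\le t}D_i$. Telescoping and optional stopping prove (a).

Given $\mathcal F_{t-1}$, the two terms on the right are independent. So $\mathbf E[D_t^2\mid\mathcal F_{t-1}]=\phi(s_t)$, where
$$\phi(s)=\mathrm{Var}(Y_t\mid s_t=s)+P(g^2)(s)-(Pg(s))^2\ge0.$$
By stationarity and $f,g\ge0$,
$$w\cdot\phi=\eta+w\cdot\big(g^2-(Pg)^2\big)=\eta+w\cdot\big((\mu-f)(g+Pg)\big)\le\eta+2\mu^2H. \tag{16}$$
Applying (a) to $\phi(s_t)$ gives $\mathbf EM_t^2\le(t+H)\,w\cdot\phi$. The second bound in (b) follows from $(\sum_{i\le t}Y_i-\mu t)^2\le2M_t^2+2\mu^2H^2$. □

*Proof of Lemma 2.* For each $s$, apply the construction above to $Y_t=\mathbb 1[s_t=s]/w_s$. Here $\mu=1$, $\eta=0$ and $g=h(\cdot,s)$. Collect the martingale differences in a vector $D_t$, so that $\|D_t\|_\infty\le H$. Since $T\sigma=\sqrt{2HT}$, Lemma 1(a) gives
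$$\xi_j=\frac1{\sqrt{2HT}}\sum_{t_{j-1}<t\le t_j}D_t+O(N^{-1/2}).$$
The second-moment bound follows from Lemma 1(b).

Let $\Sigma_N$ be the stationary covariance of $D_t$, divided by $2H$. By (16), its diagonal entries are at most 1. So $\Sigma_N\to\Sigma$ along a subsequence.

Fix $z\in\mathbb R^n$ and the state at the start of stage $j$. The differences $z\cdot D_t/\sqrt{2HT}$ are uniformly $O(N^{-1/2})$. Their conditional variance is a nonnegative function of $s_t$, with stationary mean $z^\top\Sigma_Nz/T$. By Lemma 1(b), the sum of these conditional variances over the stage converges in $L^2$ to $z^\top\Sigma z/J$.

We use the martingale central limit theorem [Hall and Heyde 1980, Corollary 3.1 and the remarks after it]. It states that if the differences in a martingale array are bounded by constants tending to zero, and their conditional variances have sums converging in probability to a constant $v$, then the row sums converge in law to $\mathcal N(0,v)$. With the Cramér–Wold device, this gives $\xi_j\to\mathcal N(0,\Sigma/J)$ in law from each of the $n$ possible initial states of the stage. The limit does not depend on that state, so the Markov property and induction over stages give the joint convergence.

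For the resampling chain, $h(x,s)=n\Lambda\,\mathbb 1[x\ne s]$. Thus $D_t=n\Lambda\,(e_{s_{t+1}}-\mathbf E[e_{s_{t+1}}\mid s_t])$, where $e_s$ is the $s$-th unit vector. Its stationary covariance is
$$n^2\Lambda^2\big(1-(1-1/\Lambda)^2\big)\,\Pi/n=n(2\Lambda-1)\,\Pi.$$
Dividing by $2H=2n\Lambda+2$ shows that $\Sigma_N\to\Pi$ as $\Lambda\to\infty$. □
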